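\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Efficient Parameter Estimation of Partially Observed Linear Ordinary Differential Equations with an Unknown Forcing Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Systems described by Ordinary Differential Equations are often driven by inputs that have not been measured. The Deterministic Kalman Filter estimator of Clairon and Brunel was designed with such model errors in mind, but its root-$n$ consistency and asymptotic normality were established for exact models.

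We extend that theorem to linear systems driven, through a known matrix, by a fixed unknown forcing function that is merely square integrable. No observability condition and no smoothness in time are needed. If the forcing is penalized with a weight of order $1/n$, the estimator is root-$n$ consistent under a separation condition, and no other order has this property for all systems. The result persists under white-noise forcing.

For almost every value of the parameter and every square integrable forcing, a continuation version of the estimator is asymptotically normal as soon as the parameter is identifiable and its efficient information is nonsingular. With Gaussian errors it attains the semiparametric efficiency bound, and these two conditions are necessary for any method.
\end{abstract}

\section{Introduction}

Ordinary Differential Equations (ODE) are the usual language of mechanistic modeling in biology, chemistry and engineering. We consider models that are linear in the state, $\dot x=A_\theta(t)x+r_\theta(t)$, where $\theta$ must be inferred from noisy measurements of a part of the state. Such a model seldom describes a closed system. An unrecorded inflow or an unmeasured regulator acts on some of the equations as an additive forcing, and an estimator that ignores it is in general inconsistent.

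For exact models, the alternatives to Nonlinear Least Squares include two-step estimators \cite{Varah,Brunel,GK} and Generalized Smoothing \cite{Ramsay,QZ}. Forcing functions have been used as diagnostics of lack of fit \cite{Hooker}, and as Gaussian nuisance parameters in latent force models \cite{Alvarez}. Brunel and Clairon \cite{BC15} made the forcing a control, and estimated $\theta$ by minimizing the optimal cost of tracking a nonparametric fit of the data.

In \cite{CB14}, Clairon and Brunel treated partial observations and an unknown initial condition with the Deterministic Kalman Filter (DKF). Their main result (Theorem 4.1) gives root-$n$ consistency and asymptotic normality. It assumes an exact model that is observable for every $\theta$, twice differentiable in $\theta$ and smooth in time, and a regression spline with $K$ knots, $K^4/n\to0$. Later work weakened the conditions \cite{CB19}, treated nonlinear equations \cite{CB18} and removed the presmoothing \cite{Clairon}. These papers also propose to estimate functional parameters through additional controls, with a vanishing weight in \cite[Section 2.2]{Clairon}. Their root-$n$ theory concerns the well-specified parametric case.

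Semiparametric results are available under other assumptions. Xue, Miao and Wu \cite{XMW} prove asymptotic normality of a sieve estimator in nonlinear ODEs with a known initial state and a H\"older time-varying coefficient. Bernstein--von Mises theorems for a scalar parameter of a linear operator are given in \cite{MVZ}, where the unknown input is also observed directly, and in \cite{MV}. These two analyses are built on a least favorable direction. In our problem such a direction need not exist, the forcing need not be identifiable, and the states may be recoverable only at very slow rates. Moreover, positive information does not imply in general that the root-$n$ rate can be attained \cite{RB}.

We show that for linear ODEs it can be attained, and that the DKF attains it. We add a term $B(t)u^*(t)$ to the true equation, where $u^*\in L^2$ is unknown and does not shrink with $n$. At almost every $\theta^*$, and for every $u^*$, Theorem \ref{thm:main} gives an asymptotically normal and efficient estimator under two conditions that are necessary. The theorem of \cite{CB14} follows as the case without forcing, under weaker assumptions (Corollary \ref{cor:exact}).

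The weight given to the forcing is of order $1/n$. The need to undersmooth in semiparametric regression goes back to Rice \cite{Rice}. The order $1/n$ is known for linear functionals of ridge regression \cite{HMZ,TZ}, and in \cite{HMZ} it gives efficiency without smoothness of the Riesz representer. We borrow that idea. The new difficulty is that the regularized operator depends on $\theta$, and that its range may move discontinuously. We overcome it with an exact identity, in which the noise enters the variations of the criterion only through the smoothed state and the adjoint state at $\theta^*$. Both are Hilbert--Schmidt transforms of the noise, and this replaces the usual rate and entropy conditions.

Section \ref{sec:model} defines the model and the estimators. Section \ref{sec:cons} introduces the conditions and gives the root-$n$ rate. Section \ref{sec:asym} contains the limit law, its optimality, the necessity of the order $1/n$ and the case of random forcing. We then consider state estimation, and check our conditions on the misspecified toy model of \cite{CB14}. The longer proofs are in the appendix.

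\section{Model and methodology}\label{sec:model}

\subsection{Model and notations}

After rescaling time to $[0,1]$, the data are
\[
Y_i=Y^*(t_i)+\epsilon_i,\quad i=1,\dots,n,\qquad Y^*=CX^*,
\]
where $C$ is a known $d'\times d$ matrix. The trajectory $X^*$ solves
\begin{equation}\label{eq:ode}
\dot x(t)=A_\theta(t)x(t)+r_\theta(t)+B(t)u(t),\qquad x(0)=x_0,
\end{equation}
for unknown $\theta^*\in\Theta\subset\R^p$, $x_0^*$ and $u^*$. The known $d\times m$ matrix $B$ says where the model may be wrong. The case $m=0$ is the model of \cite{CB14}. The nuisance parameter $w=(x_0,u)$ ranges over the Hilbert space $\mathcal W=\R^d\times L^2([0,1],\R^m)$.

We write $X_{\theta,w}$ for the solution of \eqref{eq:ode}, and $X_{\theta,w,v}$ for the solution when a further control $v\in L^2([0,1],\R^d)$ is added to the right-hand side. If $\Phi_\theta(t,s)$ is the resolvent of $\dot x=A_\theta x$, then $X_{\theta,w,v}=L_\theta w+V_\theta(r_\theta+v)$, where
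\[
V_\theta f(t)=\int_0^t\Phi_\theta(t,s)f(s)\,ds,\qquad L_\theta w=\Phi_\theta(\cdot,0)x_0+V_\theta Bu .
\]
We use $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $^\top$ for transposes and adjoints. The letter $c$ denotes positive constants that may change from line to line.

\subsection{The profiled cost and the estimators}

Fix $\lambda\in(0,\infty]$. For $\mu>0$ and a nonparametric estimate $\hY$ of $Y^*$, let
\begin{equation}\label{eq:S}
S(\theta;\mu)=\min_{w,v}\Big\{\|\hY-CX_{\theta,w,v}\|^2+\lambda\|v\|^2+\mu\|w\|^2\Big\}.
\end{equation}
When $\lambda=\infty$ we set $v=0$, $\lambda\|v\|^2=0$ and $1/\lambda=0$. The cost is a coercive quadratic function, so it has a unique minimizer. For $m=0$, \eqref{eq:S} is the criterion of \cite{CB14}, with the matrix $Q=\mu I$ as penalty on the initial condition.

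The DKF \cite{Sontag,CB14} computes $S$ in one forward pass. With $D=\lambda^{-1}I+\mu^{-1}BB^\top$, solve
\[
\dot E=C^\top C-A_\theta^\top E-EA_\theta-EDE,\qquad
\dot h=-(A_\theta^\top+ED)h-C^\top\hY-Er_\theta
\]
from $E(0)=\mu I$ and $h(0)=0$. Then
\[
S(\theta;\mu)=\int_0^1\big(|\hY|^2-2r_\theta^\top h-h^\top Dh\big)dt-h(1)^\top E(1)^{-1}h(1).
\]
Our proofs use only the definition \eqref{eq:S}.

Except in Section \ref{sec:mu}, $\mu_n$ is a deterministic sequence with
\begin{equation}\label{eq:mu}
0<\liminf n\mu_n\le\limsup n\mu_n<\infty .
\end{equation}
The \emph{DKF estimator} $\hth$ is any minimizer of $S(\cdot\,;\mu_n)$ on $\Theta$.

The \emph{continuation estimator} $\tth$ reaches the same weight gradually, in the spirit of iterative regularization \cite{Bak}. Let $K$ be the number of knot intervals of the spline $\hY$ (see C4 below), and let $k_n$ be the smallest integer with $4^{k_n}\ge K$.
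\begin{enumerate}
\item Let $\tth_{k_n}$ minimize $S(\cdot\,;4^{k_n}\mu_n)$ on $\Theta$.
\item For $k=k_n-1,\dots,0$ and $\mu=4^k\mu_n$, let $\tth_k$ minimize $S(\cdot\,;\mu)$ on the connected component containing $\tth_{k+1}$ of the set
\begin{equation}\label{eq:level}
\{\theta\in\Theta:\ S(\theta;\mu)\le S(\tth_{k+1};\mu)+\mu\}.
\end{equation}
\end{enumerate}
We put $\tth=\tth_0$. This amounts to one global search and $O(\log n)$ local ones. All the minimizers exist under C1 and C2 below, by continuity and compactness. For nonmeasurable selections, our statements hold in outer probability.

\section{Consistency at the parametric rate}\label{sec:cons}

\subsection{Regularity, identifiability and information}

Our standing conditions are the following.
\begin{description}
\item[C1:] $\Theta$ is compact and $\theta^*$ is an interior point.
\item[C2:] $B\in L^\infty$. The map $\theta\mapsto(A_\theta,r_\theta)$, with values in $L^\infty$, is continuous on $\Theta$ and differentiable in its interior.
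\item[C3:] The pairs $(t_i,\epsilon_i)$ are i.i.d., $t_i$ is uniform on $[0,1]$, $\E(\epsilon_i\mid t_i)=0$ and $\mathrm{Var}(\epsilon_i\mid t_i)=\sigma^2I$ with $\sigma>0$.
\item[C4:] $\hY$ is the least-squares fit in the space $\mathcal S_K$ of splines of a fixed order on $K$ intervals whose lengths have bounded ratios. Moreover $K\to\infty$, $K\log K/n\to0$ and $\sqrt n\,\mathrm{dist}_{L^2}(Y^*,\mathcal S_K)\to0$.
\end{description}
Since $Y^*$ has a square integrable derivative, its distance to $\mathcal S_K$ is $O(1/K)$. Thus $K=\lceil n^{2/3}\rceil$, for example, satisfies C4 for every system and every forcing.

Under C1 and C2, the operators $V_\theta$ and $L_\theta$ have uniformly bounded kernels. They are therefore Hilbert--Schmidt, and they are norm continuous in $\theta$. We omit the subscript when $\theta=\theta^*$, and put
\[
H=CV,\qquad G=CL,\qquad \Pi=\text{orthogonal projection on }(\operatorname{ran}G)^\perp .
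\]
We assume neither that $G$ is injective nor that its range is closed. Adding an element of $\ker G$ to $w^*$ does not change the law of the data, so we take $w^*\perp\ker G$.

Let $\Delta_\theta(x)=(A_\theta-A_{\theta^*})x+r_\theta-r_{\theta^*}$. For $x=X_{\theta,w+z,v+\nu}$ and $X=X_{\theta^*,w,v}$, Duhamel's formula at $\theta^*$ and at $\theta$ gives
\begin{equation}\label{eq:duh}
x-X=Lz+V\nu+V\Delta_\theta(x)=L_\theta z+V_\theta\nu+V_\theta\Delta_\theta(X).
\end{equation}
Let $A_j,r_j$ be the partial derivatives of $A_\theta,r_\theta$ with respect to $\theta_j$ at $\theta^*$. For $h\in\R^p$, define
\[
Fh=\sum_jh_j(A_jX^*+r_j),\qquad g=HF,\qquad \I=g^\top\Pi g .
\]
We identify $g$ with a $d'\times p$ matrix-valued function, so that $\I=\int_0^1(\Pi g)(t)^\top(\Pi g)(t)\,dt$. By \eqref{eq:duh}, as $s\to0$,
\begin{equation}\label{eq:tangent}
CX_{\theta^*+sh,\,w^*+sz}=Y^*+s(gh+Gz)+o(s)\quad\text{in }L^2 .
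\end{equation}
Hence $h^\top\I h=\inf_z\|gh+Gz\|^2$ measures the part of the sensitivity that no change of forcing or initial condition can imitate. We shall use the following identifiability conditions.
\begin{description}
\item[C5a:] If $CX_{\theta,w}=Y^*$ with $(\theta,w)\in\Theta\times\mathcal W$, then $\theta=\theta^*$.
\item[C5b:] $\I$ is nonsingular.
\item[C6:] There is $\kappa>0$ such that $\|CX_{\theta,w}-Y^*\|\ge\kappa|\theta-\theta^*|$ on $\Theta\times\mathcal W$.
\end{description}
The separation condition C6 implies C5a, and it implies C5b by \eqref{eq:tangent}.

We call $\theta^*$ \emph{generic} if
\begin{equation}\label{eq:generic}
\Pi HA_jLz=0\qquad\text{for all }z\in\ker G\text{ and }j=1,\dots,p .
\end{equation}
This says that $\Pi g$ is the same for all the trajectories of the model $\theta^*$ that produce the output $Y^*$. The property does not involve $w^*$, and it is trivial when $G$ is injective.

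\begin{prop}\label{prop:generic}
Under C2, Lebesgue almost every interior point of $\Theta$ is generic.
\end{prop}

\begin{proof}
Let $G_\theta=CL_\theta$. The projection $\Pi_\theta$ on $(\operatorname{ran}G_\theta)^\perp$ is the strong limit of $(I+kG_\theta G_\theta^\top)^{-1}$ as $k\to\infty$, so $\theta\mapsto\Pi_\theta y$ is Borel for each $y$. Apply Lusin's theorem to a countable dense set of $y$. Up to a null set, $\Theta$ is then a countable union of compact sets on each of which $\Pi_\theta$ is strongly continuous.

Almost every interior point $\theta^*$ is a density point of one of these sets. That set then contains points $\theta^{(k)}\to\theta^*$ such that $(\theta^{(k)}-\theta^*)/|\theta^{(k)}-\theta^*|$ tends to the $j$th basis vector. For $z\in\ker G$ we have $G_\theta z=H(A_\theta-A_{\theta^*})L_\theta z$. Divide the identity $\Pi_{\theta^{(k)}}G_{\theta^{(k)}}z=0$ by $|\theta^{(k)}-\theta^*|$ and pass to the limit to get \eqref{eq:generic}.
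\end{proof}

\subsection{Root-$n$ consistency}

The rate holds at every parameter value, generic or not.

\begin{thm}\label{thm:rate}
Under C1--C4 and C6, $\hth-\theta^*=O_P(n^{-1/2})$. The same is true of any estimator that minimizes $S(\cdot\,;\mu_n)$ up to $O_P(1/n)$.
\end{thm}

The proof is in Appendix \ref{app:rate}. It requires no rate of convergence for the state, and no convergence at all for the fitted forcing.

\section{Asymptotics of $\hth$ and $\tth$}\label{sec:asym}

\subsection{Asymptotic normality}

Consider the operator
\[
W_\mu=\big(I+\lambda^{-1}HH^\top+\mu^{-1}GG^\top\big)^{-1}.
\]
As $\mu\downarrow0$ it decreases strongly to an operator $W_0$ with $c\,\Pi\le W_0\le\Pi$, and $W_0=\Pi$ if $\lambda=\infty$ (Appendix \ref{app:oracle}). Put
\[
\psi=W_0g,\qquad J=g^\top W_0g,\qquad Z_n=\frac1{\sqrt n}\sum_{i=1}^n\psi(t_i)^\top\epsilon_i .
\]
Under C5b the matrix $J$ is positive definite, and we set
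\[
\Sigma_\lambda=\sigma^2J^{-1}\Big(\int_0^1\psi(t)^\top\psi(t)\,dt\Big)J^{-1}.
\]
We can now state the main result.

\begin{thm}\label{thm:main}
Assume C1--C4. Let $\theta^*$ be generic, and let $w^*\in\mathcal W$ and $\lambda\in(0,\infty]$ be arbitrary.
\begin{enumerate}
\item[(a)] Under C5a and C5b,
\begin{equation}\label{eq:AN}
\sqrt n(\tth-\theta^*)=J^{-1}Z_n+o_P(1)\ \rightsquigarrow\ N(0,\Sigma_\lambda).
\end{equation}
\item[(b)] Under C6, \eqref{eq:AN} also holds for $\hth$, and for any estimator that minimizes $S(\cdot\,;\mu_n)$ up to $o_P(1/n)$.
\end{enumerate}
In both cases $\Sigma_\lambda\ge\Sigma_\infty=\sigma^2\I^{-1}$.
\end{thm}

The proof is in Appendices \ref{app:quad} and \ref{app:main}. It rests on two facts:
\begin{enumerate}
\item within a distance $O(\sqrt\mu)$ of $\theta^*$, the function $S(\cdot\,;\mu)$ is close to a quadratic function whose minimizer does not depend on $\mu$;
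\item the first step of the continuation lands in this neighborhood, and each step lands in the neighborhood needed for the next one.
\end{enumerate}

\subsection{Efficiency and necessity of the conditions}

If C5a fails, two values of $\theta$ give the same law of the data, and no estimator is consistent at both. The next proposition shows that C5b cannot be weakened either, and that $\Sigma_\infty$ cannot be improved. An estimator $T_n$ is \emph{regular} if $\sqrt n(T_n-\theta^*-h/\sqrt n)$ has a limit law under $(\theta^*+h/\sqrt n,\,w^*+z/\sqrt n)$, and this law is the same for all $(h,z)\in\R^p\times\mathcal W$.

\begin{prop}\label{prop:lower}
Assume C1--C3, with Gaussian errors independent of the times.
\begin{enumerate}
\item[(a)] If C5b holds, the limit law of every regular estimator is the convolution of $N(0,\sigma^2\I^{-1})$ with some probability law. An estimator that satisfies \eqref{eq:AN} with $\lambda=\infty$ is regular, hence efficient.
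\item[(b)] If C5b fails, there is no regular estimator.
\end{enumerate}
\end{prop}

\begin{proof}
(a) By \eqref{eq:tangent}, the path $(\theta^*+sh,w^*+sz)$ is differentiable in quadratic mean, with score $\sigma^{-2}(gh+Gz)(t)^\top\epsilon$. The efficient score is therefore $\sigma^{-2}(\Pi g)(t)^\top\epsilon$, and the efficient influence function is $\I^{-1}(\Pi g)(t)^\top\epsilon$. The first claim is the convolution theorem. The second holds because an estimator that is asymptotically linear in the efficient influence function is regular. See \cite[Theorem 25.20, Lemmas 25.23 and 25.25]{vdV}.

(b) Given $M>0$, choose $h$ with $|h|=2M$ and $\Pi gh=0$, and then $z$ with $\|gh+Gz\|\le\sigma$. By \eqref{eq:tangent}, the Kullback--Leibler divergence between the laws of the sample under $(\theta^*,w^*)$ and $(\theta^*+h/\sqrt n,w^*+z/\sqrt n)$ is at most $1/2+o(1)$. By Pinsker's inequality, so is their total variation distance. Under one of these two laws, any estimator thus errs by at least $M/\sqrt n$ with probability at least $1/4-o(1)$. The limit law of a regular estimator would give mass at least $1/4$ to $\{|x|\ge M\}$ for every $M$, which is impossible.
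\end{proof}

\subsection{The case of an exact model}

When $m=0$ and $CL_\theta$ is injective for every $\theta$, which is the observability condition of \cite{CB14}, the criterion \eqref{eq:S} is also defined for $\mu=0$. Its minimizer $\hth^{\,0}$ is the estimator studied in that paper.

\begin{cor}\label{cor:exact}
Let $m=0$ and let $CL_\theta$ be injective for all $\theta\in\Theta$. Under C1--C4, C5a and C5b, the estimator $\hth^{\,0}$ satisfies \eqref{eq:AN}.
\end{cor}

\begin{proof}
The point $\theta^*$ is generic since $G$ is injective. By compactness $\|CL_\theta x_0\|\ge c|x_0|$ on $\Theta$, so the inequality of C6 holds for large $|x_0|$. For bounded $|x_0|$ it follows from Lemma \ref{lem:stab}. Hence C6 holds.

Let $x_0(\theta,\mu)$ be the optimal initial condition in \eqref{eq:S}. By uniform coercivity it is continuous in $(\theta,\mu,\hY)\in\Theta\times[0,1]\times L^2$, and it equals $x_0^*$ at $(\theta^*,0,Y^*)$. Take $\mu_n=1/n$. We have
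\[
S(\theta;0)+\mu_n|x_0(\theta,\mu_n)|^2\le S(\theta;\mu_n)\le S(\theta;0)+\mu_n|x_0(\theta,0)|^2 ,
\]
and consequently
\[
n\big\{S(\hth^{\,0};\mu_n)-S(\hth;\mu_n)\big\}\le|x_0(\hth^{\,0},0)|^2-|x_0(\hth,\mu_n)|^2 .
\]
Since $\hY\to Y^*$ in probability (Lemma \ref{lem:spline}), the right-hand side is $O_P(1)$. Both estimators are then consistent by Theorem \ref{thm:rate}. The right-hand side is thus $o_P(1)$, and Theorem \ref{thm:main}(b) applies.
\end{proof}

For knots as in C4, this contains Theorem 4.1 of \cite{CB14}. We read the second-order condition of that paper as nonsingularity of the Hessian in $\theta$ of the limit criterion. It implies C5b, because if $\Pi gh=0$ then \eqref{eq:tangent} shows that this criterion is $o(s^2)$ at $\theta^*+sh$. The corollary needs neither second derivatives in $\theta$ nor smoothness in time, and it replaces $K^4/n\to0$ by $K\log K/n\to0$.

\subsection{Choice of $\mu$}\label{sec:mu}

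A particular system may tolerate a range of weights, but \eqref{eq:mu} describes exactly those that work for all systems.

\begin{thm}\label{thm:sharp}
Let $\lambda=\infty$, $K/\sqrt n\to\infty$ and $K\log K/n\to0$. For a sequence $\mu_n\in(0,1]$, the following are equivalent:
\begin{enumerate}
\item $\mu_n$ satisfies \eqref{eq:mu};
\item $\hth-\theta^*=O_P(n^{-1/2})$ in every model that satisfies C1--C4 and C6 with $\theta^*$ generic.
\end{enumerate}
\end{thm}

With a larger weight, the shrinkage of the forcing biases $\hth$. With a smaller one, the criterion may prefer values of $\theta$ for which the control absorbs more noise. Appendix \ref{app:sharp} constructs an example of each kind.

\subsection{Random forcing}

The forcing does not even have to be a function. Let $U$ be a square integrable martingale in $\R^m$, independent of the $(t_i,\epsilon_i)$, with $d\langle U\rangle_t\le\tau^2I\,dt$ for some unknown constant $\tau$. Brownian motion and compensated Poisson impulses are examples. Suppose that
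\begin{equation}\label{eq:sde}
dX^*=(A_{\theta^*}X^*+r_{\theta^*}+Bu^*)\,dt+B\,dU,\qquad X^*(0)=x_0^* .
\end{equation}
We keep the same estimator $\hth$, which uses no knowledge of the law of $U$.

\begin{thm}\label{thm:random}
Under \eqref{eq:sde}, assume C1--C4, with the last requirement of C4 replaced by $K/\sqrt n\to\infty$. Assume that C6 holds almost surely, with $\kappa$ depending on the path. Then $\hth-\theta^*=O_P(n^{-1/2})$. If $\theta^*$ is generic, then
\[
\sqrt n(\hth-\theta^*)=J^{-1}Z_n+o_P(1)\ \rightsquigarrow\ \Sigma_\lambda^{1/2}\mathcal N ,
\]
where $J$, $Z_n$ and $\Sigma_\lambda$ are computed from the random trajectory $X^*$, and $\mathcal N$ is a standard Gaussian vector independent of $U$.
\end{thm}

The proof is in Appendix \ref{app:random}.

\section{State estimation}

Let $\widehat X$ be the optimal trajectory in \eqref{eq:S} for the weight $\mu_n$ and the estimated parameter. Trajectories that differ by an element of $L(\ker G)$ have the same output, so only the features of $X^*$ that ignore these directions can be estimated. All such continuous linear features are recovered.

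\begin{prop}
In either case of Theorem \ref{thm:main}, let $T$ be a bounded linear operator on $L^2([0,1],\R^d)$ that vanishes on $L(\ker G)$. Then $\|T\widehat X-TX^*\|=o_P(1)$. In particular, if $G$ is injective, the whole state is estimated consistently in $L^2$.
\end{prop}

\begin{proof}
The parameter estimate is within $O_P(\sqrt{\mu_n})$ of $\theta^*$. The proof of Proposition \ref{prop:quad} then gives $\widehat X=X^*+Lz+o_P(1)$, with $\|z\|=O_P(1)$ and $\|Gz\|=o_P(1)$. Apply \eqref{eq:ehrling} to the compact operator $TL$.
\end{proof}

Here $\lambda$ is fixed, whereas the trajectory result of \cite[Section 5.2]{CB14} assumes $\lambda_n\to\infty$.

\section{Toy example: a partially observed ODE with forcing}

The misspecified experiment of \cite[Section 6.2]{CB14} uses the system
\[
\dot x_1=-(k_1+k_2)x_1+u,\qquad \dot x_2=k_1x_1+u,\qquad \dot x_3=k_2x_1+u ,
\]
where $\theta=(k_1,k_2)$, $k_1^*\ne k_2^*$, the forcing $u^*$ is a sinusoid, and only $x_2$ and $x_3$ are observed. It is studied there by simulation. We take $B=(1,1,1)^\top$ as known and $u^*$ as entirely unknown.

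A zero output gives $(k_1^*-k_2^*)x_1=0$, hence $x_1=0$ and $u=0$. So $G$ is injective and $\theta^*$ is generic.

To check C6, let $\mathcal J$ denote integration from $0$, and let $\mathcal Q$ be the projection on the orthogonal complement of the affine functions. Every trajectory satisfies
\[
(x_2-x_3)''=k_1(2x_3-x_2)'+k_2(x_3-2x_2)' .
\]
The operator
\[
\mathcal R_\theta(x_2,x_3)=\mathcal Q\big[x_2-x_3-k_1\mathcal J(2x_3-x_2)-k_2\mathcal J(x_3-2x_2)\big]
\]
therefore annihilates $CX_{\theta,w}$ for every $w$, and it is bounded on $L^2$ uniformly on $\Theta$. It follows that
\[
c\,\|CX_{\theta,w}-Y^*\|\ge\|\mathcal R_\theta Y^*\|=\|(\mathcal R_\theta-\mathcal R_{\theta^*})Y^*\| .
\]
If $1$, $x_2^*$ and $x_3^*$ are linearly independent, the right-hand side is a norm of $\theta-\theta^*$, and C6 holds.

This independence is equivalent to that of $x_1^*$ and $u^*$. By the first equation of the system, it can fail only if $u^*(t)=\alpha e^{\beta t}$ for some real $\alpha,\beta$. For every other $u^*\in L^2$, including the sinusoid, $\hth$ is asymptotically normal, it is efficient for Gaussian errors when $\lambda=\infty$, and the hidden state is estimated consistently. Under Brownian forcing, $x_2^*$ is nowhere differentiable while $x_2^*-x_3^*$ is $C^1$ and nonconstant. So C6 holds almost surely and Theorem \ref{thm:random} applies.

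\section{Discussion}

For a linear ODE with Gaussian errors, at almost every parameter value, the DKF criterion yields an efficient estimator whenever consistent and regular estimation is possible. It does so without knowledge of the unobservable subspace or of the degree of ill-posedness.

The choice of $B$ remains a modeling decision. Each added column can only decrease $\I$, and $B=I$ gives $\I=0$. A matrix $B_\theta$ that depends on the parameter is covered if $u^*$ has a square integrable derivative: one appends $u$ to the state and takes $\dot u$ as the forcing.

We have not identified the limit law at nongeneric points, where we only give the rate. Our results are asymptotic for a fixed system and a fixed forcing, and give no uniform bound on the remainders. Linearity in the state is also essential to the proofs, since a nonlinear field adds a term that is quadratic in the state error.

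\appendix
\part*{Appendix}

\section{The spline and the smoother at the true parameter}

\subsection{The regression spline}

The following facts on series estimators are of a standard kind \cite{Newey,Huang}.

\begin{lem}\label{lem:spline}
Under C3 and C4, $\hY-Y^*=b_n+n^{-1/2}\xi_n$, where $\|b_n\|=o_P(n^{-1/2})$ and $\|\xi_n\|^2=O_P(K)$. For every deterministic Hilbert--Schmidt operator $T$ and every fixed $f\in L^2$,
\begin{equation}\label{eq:noise}
\E\|T\xi_n\|^2\le2\sigma^2\|T\|_{\HS}^2,\qquad
\ip{f}{\xi_n}=\frac1{\sqrt n}\sum_if(t_i)^\top\epsilon_i+o_P(1).
\end{equation}
\end{lem}

\begin{proof}
We write the proof for $d'=1$. The general case is componentwise, the components of the errors being conditionally uncorrelated. Let $\phi$ be the vector of an orthonormal basis of $\mathcal S_K$. The stability of B-splines \cite{deBoor} gives $\sup|\phi|^2\le cK$. Let $\Gamma=n^{-1}\sum_i\phi(t_i)\phi(t_i)^\top$. For $0<\varepsilon<1$, the matrix Chernoff inequality \cite{Tropp} gives
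\[
P(\|\Gamma-I\|>\varepsilon)\le2\dim(\mathcal S_K)\exp\{-\varepsilon^2n/(3cK)\}\to0 .
\]
On the event $\mathcal E_n=\{\|\Gamma-I\|\le1/2\}$ put $\xi_n=n^{-1/2}\sum_i\phi^\top\Gamma^{-1}\phi(t_i)\epsilon_i$, and put $\xi_n=0$ elsewhere. This also defines $b_n$.

Let $\widehat P$ be the least-squares fitting operator, $\|\cdot\|_n$ the empirical norm, and $\rho$ the residual of the $L^2$ projection of $Y^*$ on $\mathcal S_K$. On $\mathcal E_n$ we have $b_n=\widehat P\rho-\rho$ and $\|\widehat P\rho\|^2\le2\|\rho\|_n^2$. Since $\E\|\rho\|_n^2=\|\rho\|^2=o(1/n)$, the bound on $b_n$ follows.

Let $a=\int f\phi$, $f_K=\phi^\top a$ and $\tilde f=\phi^\top\Gamma^{-1}a$. On $\mathcal E_n$, the variable $\ip f{\xi_n}=n^{-1/2}\sum_i\tilde f(t_i)\epsilon_i$ is centered given the times, with variance $\sigma^2a^\top\Gamma^{-1}a\le2\sigma^2\|f\|^2$. Summing over $f=T^\top e_k$, for an orthonormal basis $(e_k)$, proves the first part of \eqref{eq:noise}. Taking for $T$ the projection on $\mathcal S_K$ bounds $\|\xi_n\|$. Finally, $\|\tilde f-f_K\|_n=o_P(1)$ because $\|\Gamma-I\|=o_P(1)$, and $\E\|f_K-f\|_n^2=\|f_K-f\|^2\to0$. The conditional Chebyshev inequality gives the second part.
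\end{proof}

\subsection{The smoothed state and the adjoint state}\label{app:oracle}

The normal equations of ridge regression give
\begin{equation}\label{eq:ridge}
\ip y{W_\mu y}=\min_{z,\nu}\big\{\|y+Gz+H\nu\|^2+\lambda\|\nu\|^2+\mu\|z\|^2\big\}.
\end{equation}
The minimizer is $z=-\mu^{-1}G^\top W_\mu y$, $\nu=-\lambda^{-1}H^\top W_\mu y$, and its residual is $W_\mu y$. With $\Omega=(I+\lambda^{-1}HH^\top)^{-1}$ and $\bar G=\Omega^{1/2}G$, we have
\begin{align*}
W_\mu&=\Omega^{1/2}\,\mu(\mu+\bar G\bar G^\top)^{-1}\,\Omega^{1/2},\\
N_\mu:=\mu^{-1/2}G^\top W_\mu&=\sqrt\mu\,\bar G^\top(\mu+\bar G\bar G^\top)^{-1}\Omega^{1/2},\\
P_\mu:=I-\mu^{-1}G^\top W_\mu G&=\mu(\mu+\bar G^\top\bar G)^{-1}.
\end{align*}
These operators have norm at most $1$. Let $\mu\downarrow0$, and use the singular value decomposition of $\bar G$ and dominated convergence. Then $N_\mu$ and $N_\mu^\top$ tend strongly to $0$, $P_\mu$ tends strongly to the projection $P_0$ on $\ker G$, and $W_\mu$ decreases strongly to an operator $W_0$ with
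\[
\ip y{W_0y}=\inf_z\|\Omega^{1/2}(y+Gz)\|^2 .
\]
Since $cI\le\Omega\le I$, we get $c\,\Pi\le W_0\le\Pi$ and hence $W_0=\Pi W_0\Pi$. If $\lambda=\infty$, then $\Omega=I$ and $W_0=\Pi$.

If a bounded family $T_\mu$ tends strongly to $0$ and $T$ is Hilbert--Schmidt, then $\|T_\mu T\|_{\HS}\to0$ by dominated convergence. Taking adjoints, we obtain
\begin{equation}\label{eq:HS}
\|LN_\mu\|_{\HS}+\|L(P_\mu-P_0)\|_{\HS}+\|H^\top N_\mu^\top\|_{\HS}+\|H^\top(W_\mu-W_0)\|_{\HS}\to0 .
\end{equation}

Let $(w_\mu,v_\mu)$ be the minimizer in \eqref{eq:S} at $\theta=\theta^*$. Denote by $X_\mu$ its trajectory, by $e_\mu=\hY-CX_\mu$ the residual and by $q_\mu=H^\top e_\mu$ the adjoint state. With $\eta=\hY-Y^*$,
\begin{equation}\label{eq:normal}
e_\mu=W_\mu(Gw^*+\eta),\qquad w_\mu=\mu^{-1}G^\top e_\mu,\qquad v_\mu=\lambda^{-1}q_\mu .
\end{equation}
Let $\mathcal M_n=\{4^k\mu_n:0\le k\le k_n\}$. Its largest element $\bar\mu_n$ is of order $K/n$, and tends to $0$.

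\begin{lem}\label{lem:oracle}
Let $\pi_n=n^{-1/2}H^\top W_0\xi_n$. Under C1--C4,
\[
\max_{\mu\in\mathcal M_n}\big\{\|X_\mu-X^*\|+\mu^{-1/2}\|q_\mu-\pi_n\|\big\}=o_P(1),\qquad\|\pi_n\|=O_P(n^{-1/2}).
\]
Moreover, for each $\varepsilon>0$ there are random variables $\alpha_n=O_P(1)$ and $\beta_n$, with $\E\beta_n^2\le2\sigma^2\varepsilon^2$, such that simultaneously for all $f\in L^2$,
\begin{equation}\label{eq:split}
\sqrt n\,|\ip{\pi_n}f|\le\alpha_n\|\Pi Hf\|+\beta_n\|f\| .
\end{equation}
\end{lem}

\begin{proof}
The bound on $\pi_n$ follows from \eqref{eq:noise}. By \eqref{eq:normal},
\begin{align}
\mu^{-1/2}(q_\mu-\pi_n)&=H^\top N_\mu^\top w^*+\mu^{-1/2}H^\top W_\mu b_n+(n\mu)^{-1/2}H^\top(W_\mu-W_0)\xi_n,\label{eq:q}\\
X_\mu-X^*&=-LP_\mu w^*+\mu^{-1/2}LN_\mu b_n+(n\mu)^{-1/2}LN_\mu\xi_n+\lambda^{-1}Vq_\mu .\label{eq:X}
\end{align}
The terms in $w^*$ tend to $0$ uniformly for $\mu\le\bar\mu_n$, by strong convergence and because $P_0w^*=0$. The terms in $b_n$ are at most $c\sqrt n\|b_n\|=o_P(1)$. For the terms in $\xi_n$, bound the maximum of the squared norms by their sum over $\mathcal M_n$. The expectation of this sum tends to $0$ by \eqref{eq:noise} and \eqref{eq:HS}, since $\sum_{\mu\in\mathcal M_n}(n\mu)^{-1}\le c$. This proves the claim on $q_\mu$. It also shows that the last term of \eqref{eq:X} is $O_P(\bar\mu_n^{1/2})$, which proves the claim on $X_\mu$.

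For \eqref{eq:split}, choose an orthogonal projection $Q$ of finite rank with $\|H^\top W_0(I-Q)\|_{\HS}\le\varepsilon$. Since $W_0=W_0\Pi$, we can take $\alpha_n=\|Q\xi_n\|$ and $\beta_n=\|H^\top W_0(I-Q)\xi_n\|$.
\end{proof}

\section{Variations of the criterion}

\subsection{An exact identity}

For $\theta=\theta^*+\delta$ and any $(z,\nu)$, put
\[
x=X_{\theta,\,w_\mu+z,\,v_\mu+\nu},\qquad f=\Delta_\theta(x),\qquad y=C(x-X_\mu).
\]
By \eqref{eq:duh},
\begin{equation}\label{eq:y}
y=Gz+H\nu+Hf .
\end{equation}
Let $\mathcal D(\theta,z,\nu)$ be the cost of $(w_\mu+z,v_\mu+\nu)$ at $\theta$, minus $S(\theta^*;\mu)$. Expand the three squares. The cross terms add up to $-2\ip{e_\mu}{y}+2\lambda\ip{v_\mu}{\nu}+2\mu\ip{w_\mu}{z}$, which equals $-2\ip{e_\mu}{Hf}$ by \eqref{eq:normal} and \eqref{eq:y}. Hence
\begin{equation}\label{eq:identity}
\mathcal D(\theta,z,\nu)=\|y\|^2+\lambda\|\nu\|^2+\mu\|z\|^2-2\ip{q_\mu}{f},
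\end{equation}
and $S(\theta;\mu)-S(\theta^*;\mu)=\min_{z,\nu}\mathcal D(\theta,z,\nu)$.

By C1 and C2, $\|A_\theta-A_{\theta^*}\|_\infty+\|r_\theta-r_{\theta^*}\|_\infty\le c|\delta|$ on $\Theta$. We work from now on on the event $\max_{\mathcal M_n}\|X_\mu-X^*\|\le1$, whose probability tends to one. The second form of \eqref{eq:duh} then gives
\begin{equation}\label{eq:f}
\|f\|\le c|\delta|\,(1+\|z\|+\|\nu\|).
\end{equation}

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Take $\mu=\mu_n$. Let $\theta$ be the estimator and let $(z,\nu)$ be optimal at $\theta$, so that $n\mathcal D\le\gamma_n$ for some $\gamma_n=O_P(1)$. Put
\[
R^2=n\big(\|y\|^2+\lambda\|\nu\|^2+\mu\|z\|^2\big).
\]
By \eqref{eq:duh}, C6 says that for all $\theta$ and $z$,
\begin{equation}\label{eq:sep}
\|CL_\theta z+CV_\theta\Delta_\theta(X^*)\|\ge\kappa|\delta| .
\end{equation}
Since $y=CL_\theta z+CV_\theta\nu+CV_\theta\Delta_\theta(X_\mu)$, this gives
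\[
\kappa|\delta|\le\|y\|+c\|\nu\|+c|\delta|\,\|X_\mu-X^*\| .
\]
By Lemma \ref{lem:oracle}, we thus have $\sqrt n|\delta|\le cR$ with probability tending to one. Also $\|z\|+\|\nu\|\le cR$ by \eqref{eq:mu}, so \eqref{eq:f} gives $\sqrt n\|f\|\le cR(1+R)$. Since $\Pi G=0$, \eqref{eq:y} gives $\sqrt n\|\Pi Hf\|\le cR$. We insert these bounds in \eqref{eq:identity} and \eqref{eq:split}:
\[
R^2\le\gamma_n+c\alpha_nR+c\big(\beta_n+\sqrt n\|q_\mu-\pi_n\|\big)R(1+R).
\]
Here $c$ does not depend on the number $\varepsilon$ of Lemma \ref{lem:oracle}. For $\varepsilon$ small and $n$ large, the coefficient of $R(1+R)$ is at most $1/2$ with probability as close to one as we wish. On that event $R^2\le2\gamma_n+(2c\alpha_n+1)R$. Therefore $R=O_P(1)$, and $\sqrt n|\delta|=O_P(1)$. \qed

\subsection{Quadratic expansion at all scales}\label{app:quad}

If a compact operator $T$ on $\mathcal W$ vanishes on $\ker G$, then for each $\varepsilon>0$ there is $c_\varepsilon$ such that
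\begin{equation}\label{eq:ehrling}
\|Tz\|\le\varepsilon\|z\|+c_\varepsilon\|Gz\|\qquad\text{for all }z .
\end{equation}
Otherwise there would be unit vectors $z_k$ with $\|Tz_k\|>\varepsilon+k\|Gz_k\|$. A subsequence would converge weakly to an element of $\ker G$, and $Tz_k$ would tend to $0$ along it, a contradiction.

\begin{prop}\label{prop:quad}
Assume C1--C4 and let $\theta^*$ be generic. For every $M>0$,
\[
\max_{\mu\in\mathcal M_n}\ \sup_{|\delta|\le M\sqrt\mu}\ \frac1\mu\Big|S(\theta^*+\delta;\mu)-S(\theta^*;\mu)-\delta^\top J\delta+\frac2{\sqrt n}\,\delta^\top Z_n\Big|=o_P(1).
\]
\end{prop}

\begin{proof}
All the symbols $O_P$ and $o_P$ below are uniform in $\mu$ and $\delta$. Note that $n^{-1/2}\le c\sqrt\mu$ and $\|q_\mu\|=O_P(\sqrt\mu)$. Whenever $\|z\|=O_P(1)$ and $\|\nu\|=O_P(\sqrt\mu)$, relations \eqref{eq:f} and \eqref{eq:duh} and Lemma \ref{lem:oracle} give $\|f\|=O_P(\sqrt\mu)$ and $x=X^*+Lz+o_P(1)$. By differentiability at $\theta^*$, we then have
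\begin{equation}\label{eq:fexp}
f=F\delta+\sum_j\delta_jA_jLz+o_P(\sqrt\mu).
\end{equation}
Furthermore, by Lemma \ref{lem:oracle} and \eqref{eq:noise},
\begin{equation}\label{eq:linear}
\ip{q_\mu}{F\delta}=n^{-1/2}\ip{\xi_n}{\psi\delta}+o_P(\mu)=n^{-1/2}\delta^\top Z_n+o_P(\mu).
\end{equation}

\emph{Upper bound.} Let $(z,\nu)$ be the minimizer in \eqref{eq:ridge} for the vector $g\delta$. Then $z=-N_\mu g\delta/\sqrt\mu$ tends to $0$ and $\|\nu\|=O(\sqrt\mu)$. So $f=F\delta+o_P(\sqrt\mu)$. By \eqref{eq:y}, \eqref{eq:identity} and \eqref{eq:linear},
\[
\mathcal D=\ip{g\delta}{W_\mu g\delta}-2n^{-1/2}\delta^\top Z_n+o_P(\mu).
\]
Since $g^\top W_\mu g\to J$, this is the required upper bound.

\emph{Lower bound.} Now let $(z,\nu)$ minimize $\mathcal D(\theta,\cdot,\cdot)$. We have $\mathcal D(\theta,0,0)=O_P(\mu)$, so \eqref{eq:identity} and \eqref{eq:f} give
\[
\|y\|^2+\lambda\|\nu\|^2+\mu\|z\|^2\le O_P(\mu)\,(1+\|z\|+\|\nu\|).
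\]
As $\mu\le\lambda$ for large $n$, it follows first that $\|z\|+\|\nu\|=O_P(1)$, and then that $\|y\|+\|\nu\|=O_P(\sqrt\mu)$. By \eqref{eq:y}, $\|Gz\|=o_P(1)$.

The compact operators $\Pi HA_jL$ vanish on $\ker G$ because $\theta^*$ is generic. By \eqref{eq:ehrling} and \eqref{eq:fexp},
\[
\|\Pi H(f-F\delta)\|=o_P(\sqrt\mu),\qquad\|f-F\delta\|=O_P(\sqrt\mu).
\]
Since $\varepsilon$ is arbitrary in \eqref{eq:split}, we get $\ip{\pi_n}{f-F\delta}=o_P(\mu)$, and hence $\ip{q_\mu}{f-F\delta}=o_P(\mu)$. For the other terms of \eqref{eq:identity}, we use \eqref{eq:y}, \eqref{eq:ridge} and $W_\mu\ge W_0=\Pi W_0\Pi$:
\[
\|y\|^2+\lambda\|\nu\|^2+\mu\|z\|^2\ge\ip{Hf}{W_0Hf}=\delta^\top J\delta+o_P(\mu).
\]
Together with \eqref{eq:linear}, this proves the lower bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For bounded nuisance parameters, separation follows from the necessary conditions.

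\begin{lem}\label{lem:stab}
Assume C1, C2, C5a and C5b, and let $\theta^*$ be generic. For each $M$ there is $\kappa_M>0$ such that $\|CX_{\theta,w}-Y^*\|\ge\kappa_M|\theta-\theta^*|$ whenever $\theta\in\Theta$ and $\|w\|\le M$.
\end{lem}

\begin{proof}
Otherwise there are $\theta^{(k)}=\theta^*+\delta^{(k)}\ne\theta^*$ and $\|w_k\|\le M$ such that $x_k=X_{\theta^{(k)},w_k}$ satisfies $\|Cx_k-Y^*\|=o(|\delta^{(k)}|)$. Along a subsequence, $\theta^{(k)}\to\theta$, $\delta^{(k)}/|\delta^{(k)}|\to h$ and $w_k\to w$ weakly. By compactness and norm continuity of $L_\theta$, we have $x_k\to X_{\theta,w}$ in $L^2$. So $CX_{\theta,w}=Y^*$. Condition C5a gives $\theta=\theta^*$, and then $w-w^*\in\ker G$. By \eqref{eq:duh} and \eqref{eq:generic},
\[
\frac{\Pi(Cx_k-Y^*)}{|\delta^{(k)}|}=\frac{\Pi H\Delta_{\theta^{(k)}}(x_k)}{|\delta^{(k)}|}\ \longrightarrow\ \Pi gh+\sum_jh_j\Pi HA_jL(w-w^*)=\Pi gh .
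\]
Thus $\Pi gh=0$ with $|h|=1$, which contradicts C5b.
\end{proof}

Put $\theta_n^\circ=\theta^*+n^{-1/2}J^{-1}Z_n$ and $\ell(\theta)=(\theta-\theta_n^\circ)^\top J(\theta-\theta_n^\circ)$. By the central limit theorem, $J^{-1}Z_n\rightsquigarrow N(0,\Sigma_\lambda)$. It therefore suffices to show that $\ell$ is $o_P(1/n)$ at each estimator.

Fix $M\ge1$. With probability tending to one, the ellipsoid $\{\ell\le9M^2\bar\mu_n\}$ lies in $\Theta$. Since $Z_n=O_P(1)$, Proposition \ref{prop:quad} gives $\varepsilon_n=o_P(1)$ and random numbers $s_\mu$ such that
\begin{equation}\label{eq:quad2}
|S(\theta;\mu)-s_\mu-\ell(\theta)|\le\varepsilon_n\mu\qquad\text{for all }\mu\in\mathcal M_n\text{ and }\ell(\theta)\le9M^2\mu .
\end{equation}

\emph{Part (a).} The choice $(\theta,w,v)=(\theta^*,w^*,0)$ and Lemma \ref{lem:spline} show that
\[
S(\tth_{k_n};\bar\mu_n)\le\|\eta\|^2+\bar\mu_n\|w^*\|^2=O_P(\bar\mu_n).
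\]
The optimal $(w,v)$ at $\tth_{k_n}$ thus satisfies $\|w\|=O_P(1)$, $\|v\|^2=O_P(\bar\mu_n)$ and $\|CX_{\tth_{k_n},w}-Y^*\|^2=O_P(\bar\mu_n)$. By Lemma \ref{lem:stab}, $\ell(\tth_{k_n})=O_P(\bar\mu_n)$. For $M$ large and then $n$ large, the event
\[
\{\ell(\tth_{k_n})\le M^2\bar\mu_n,\ \ \varepsilon_n\le1/2\}
\]
has probability as close to one as we wish. We argue on this event by downward induction on $k$.

Let $\mu=4^k\mu_n$ and suppose that $\ell(\tth_{k+1})\le4M^2\mu$. The function $\ell$ decreases along the segment from $\tth_{k+1}$ to $\theta_n^\circ$. By \eqref{eq:quad2}, this segment lies in the set \eqref{eq:level}. That set does not meet the surface $\{\ell=9M^2\mu\}$, because $9M^2-1/2>4M^2+3/2$. Hence the connected component of $\tth_{k+1}$ contains $\theta_n^\circ$ and lies in $\{\ell<9M^2\mu\}$. Comparing $\tth_k$ with $\theta_n^\circ$ in \eqref{eq:quad2} gives
\[
\ell(\tth_k)\le2\varepsilon_n\mu\le M^2\mu ,
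\]
which is the induction hypothesis for the next step. At $k=0$ we obtain $\ell(\tth)\le2\varepsilon_n\mu_n$. Thus $\ell(\tth)=o_P(1/n)$.

\emph{Part (b).} By Theorem \ref{thm:rate}, the estimator satisfies $\ell\le9M^2\mu_n$ with probability close to one when $M$ is large. Comparing it with $\theta_n^\circ$ in \eqref{eq:quad2} gives $\ell\le2\varepsilon_n\mu_n+o_P(1/n)$.

\emph{Covariances.} Since $\Pi\psi=\psi$, we have $J=\psi^\top\Pi g$. The operator $\Pi g\,\I^{-1}g^\top\Pi$ is an orthogonal projection, so $J\I^{-1}J\le\psi^\top\psi$. This means $\Sigma_\lambda\ge\sigma^2\I^{-1}$. Equality holds when $\lambda=\infty$, because then $\psi=\Pi g$ and $J=\I$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Theorem \ref{thm:rate} shows that 1 implies 2. For the converse we build two models with $\Theta=[-1,1]$ and $\theta^*=0$. Each has an observed coordinate with $\dot x_2=\theta$, so C6 holds with $\kappa^2=1/12$ for every $w^*$. In each of them the derivative of $A_\theta$ vanishes at $0$, so $\theta^*$ is generic.

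\subsection{The case $\limsup n\mu_n=\infty$}

Let $I_1,I_2,\dots$ be disjoint open intervals in $[0,1]$. Let $c_k>0$ be the squared distance in $L^2(I_k)$ from the constant $1$ to the span of $e^t$ and $e^{-t}$. Choose $n_k\uparrow\infty$ with $n_k\mu_{n_k}c_k\ge k$. Set $b=\sqrt{\mu_{n_k}}$ on $I_k$ and $b=0$ elsewhere, and consider
\[
\dot x_1=\theta+b(t)u,\qquad\dot x_2=\theta,\qquad C=I .
\]
Here $CX_{\theta,w}=\theta g+Gw$ with $g(t)=(t,t)^\top$. The estimator $\hth$ is the point of $[-1,1]$ nearest to $\ip{W_{\mu_n}g}{\hY}/\ip{W_{\mu_n}g}{g}$. The denominator lies in $[1/12,2/3]$. By Lemma \ref{lem:spline}, the numerator is $\ip{G^\top W_{\mu_n}g}{w^*}+O_P(n^{-1/2})$.

Take $\mu=\mu_{n_k}$, $e=W_\mu g$ and $\varphi(t)=\int_t^1e_1$. The $u$-component of $G^\top e$ is $b\varphi$, and $e=g-\mu^{-1}GG^\top e$. On $I_k$ this gives $\dot e_1=1-\varphi$, that is, $\ddot\varphi=\varphi-1$. So $\varphi-1$ is a combination of $e^t$ and $e^{-t}$ on $I_k$, and
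\[
n_k\|G^\top W_\mu g\|^2\ge n_k\mu\int_{I_k}\varphi^2\ge n_k\mu c_k\ge k .
\]
By the Banach--Steinhaus theorem, there is $w^*\in\mathcal W$ for which $\sqrt{n_k}\,\ip{G^\top W_{\mu_{n_k}}g}{w^*}$ is unbounded. For this $w^*$, $\sqrt n\,\hth$ is not bounded in probability.

\subsection{The case $\liminf n\mu_n=0$}

Consider
\[
\dot x_1=a(\theta)x_3,\qquad\dot x_2=\theta,\qquad\dot x_3=u ,
\]
where $x_1$ and $x_2$ are observed, $w^*=0$, and the function $a$ is chosen below. Then $Y^*=0$, and $\sqrt n\,\hY=\xi_n=(\xi_{n,1},\xi_{n,2})$ on $\mathcal E_n$. Let $T$ map $(x_3(0),u)$ to $t\mapsto\int_0^tx_3$. It is a Hilbert--Schmidt operator of infinite rank, with singular values $s_1\ge s_2\ge\dots>0$ and left singular functions $f_i$. If $Q$ is the projection on the constants, the criterion splits as
\[
nS(\theta;\mu_n)=\|\xi_{n,1}\|^2-\Lambda_n\big(a(\theta)^2/\mu_n\big)+nS_2(\theta),
\]
where
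\[
\Lambda_n(\gamma)=\big\langle\xi_{n,1},\,\big[I-(I+\mu_n^{-1}Q+\gamma TT^\top)^{-1}\big]\xi_{n,1}\big\rangle .
\]
The contribution $S_2$ of the second coordinate is a quadratic polynomial. Its leading coefficient lies in $[1/12,1/3]$ and its minimizer is $O_P(n^{-1/2})$.

The function $\Lambda_n$ is nondecreasing. For $\gamma=1$ the operator in brackets has trace at most $1+\|T\|_{\HS}^2$, because $Q$ has rank one. So $\Lambda_n(1)=O_P(1)$ by \eqref{eq:noise}. For $\gamma_k=s_{k^3}^{-2}$, dropping $Q$ gives
\[
\Lambda_n(\gamma_k)\ge\frac12\sum_{i\le k^3}\ip{f_i}{\xi_{n,1}}^2\ \rightsquigarrow\ \frac{\sigma^2}2\,\chi^2_{k^3}\qquad(n\to\infty).
\]

Write $\theta_k=k/\sqrt{n_k}$ and $a_k^2=\gamma_k\mu_{n_k}$. Since $\liminf n\mu_n=0$, we can choose $n_k\uparrow\infty$ recursively so that $P\{\Lambda_{n_k}(\gamma_k)\ge\sigma^2k^3/4\}\to1$ and
\[
\theta_1\le\tfrac12,\qquad\theta_{k+1}\le\theta_k/4,\qquad a_k\le\theta_k/k,\qquad a_k^2\le\min_{j<k}\mu_{n_j}.
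\]
Let $\omega$ be a smooth function supported in $[1/2,3/2]$, with $0\le\omega\le1=\omega(1)$, and put $a(\theta)=\sum_ka_k\,\omega(\theta/\theta_k)$. The terms have disjoint supports and $a_k/\theta_k\to0$, so $a$ is $C^1$ with $a(0)=a'(0)=0$.

At $n=n_k$, we have $a(\theta_k)^2/\mu_n=\gamma_k$, whereas $a(\theta)^2/\mu_n\le1$ for $|\theta|\le\theta_k/2$. Therefore
\[
n\Big\{\inf_{|\theta|\le\theta_k/2}S(\theta;\mu_n)-S(\theta_k;\mu_n)\Big\}\ge\Lambda_n(\gamma_k)-\Lambda_n(1)-O_P(k^2),
\]
and this is positive with probability tending to one. Hence $P(\sqrt{n_k}\,|\hth|>k/2)\to1$. \qed

\section{Proof of Theorem \ref{thm:random}}\label{app:random}

For $w=(x_0,u)$ let $\zeta(w)=\int_0^1u^\top dU$, so that $\E\zeta(w)^2\le\tau^2\|w\|^2$. Let $(e_k)$ be an orthonormal basis of $\mathcal W$. For a Hilbert--Schmidt operator $T$ on $\mathcal W$, the series $T\zeta=\sum_k\zeta(e_k)Te_k$ converges in mean square, and
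\begin{equation}\label{eq:zeta}
\E\|T\zeta\|^2\le\tau^2\|T\|_{\HS}^2 .
\end{equation}
The solution of \eqref{eq:sde} is $X^*=X_{\theta^*,w^*}+L\zeta$. Put $X^\dagger=X^*-LP_0\zeta$, so that $CX^\dagger=Y^*$. We check that Lemma \ref{lem:oracle} at the single weight $\mu=\mu_n$, and the inequality \eqref{eq:sep}, hold with $X^\dagger$ in place of $X^*$.

\emph{The spline.} The error $\hY-Y^*$ now contains the extra term $b_n'=(\widehat P-I)G\zeta$. Let $\mathcal E_n'$ be the event that $\mathcal E_n$ occurs and that each knot interval contains at most $cn/K$ observation times. For $c$ large, its probability tends to one by the binomial Chernoff bound.

Let $y$ be a function with derivative in $L^2$, and let $s$ be the spline in which the coefficient of each normalized B-spline is the value of $y$ at a point of its support. The B-splines form a partition of unity. So on each knot interval, $|y-s|^2$ is at most $c/K$ times the integral of $|\dot y|^2$ over a bounded number of adjacent intervals. On $\mathcal E_n'$ this gives $\|y-s\|+\|y-s\|_n\le c\|\dot y\|/K$, and hence $\|(\widehat P-I)G\|\le c/K$. Conditioning on the times and using \eqref{eq:zeta}, we obtain for every deterministic Hilbert--Schmidt operator $T$
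\begin{equation}\label{eq:bprime}
\E\big[\mu_n^{-1}\|Tb_n'\|^2\,1_{\mathcal E_n'}\big]\le c\,nK^{-2}\|T\|_{\HS}^2 .
\end{equation}

\emph{The smoother.} With $X^\dagger$ in place of $X^*$, the right-hand sides of \eqref{eq:q} and \eqref{eq:X} acquire the respective terms
\[
H^\top N_\mu^\top\zeta+\mu^{-1/2}H^\top W_\mu b_n'\qquad\text{and}\qquad-L(P_\mu-P_0)\zeta+\mu^{-1/2}LN_\mu b_n' .
\]
They are $o_P(1)$ at $\mu=\mu_n$, by \eqref{eq:HS}, \eqref{eq:zeta}, \eqref{eq:bprime} and $n/K^2\to0$. So Lemma \ref{lem:oracle} holds at this weight, with the same $\pi_n$.

\emph{Separation.} Almost surely, $X^\dagger$ is the $L^2$ limit of trajectories $X_{\theta^*,w_k}$, given by a subsequence of the partial sums of $L(I-P_0)\zeta$. Apply C6 to $(\theta,w_k+z)$, use \eqref{eq:duh} and let $k\to\infty$. This gives \eqref{eq:sep} for $X^\dagger$. Replacing $(\delta,z)$ by $(sh,sz)$ and letting $s\to0$ shows that the matrix $\I$ computed from $X^\dagger$ is nonsingular.

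\emph{Conclusion.} Restrict to an event of probability close to one on which $\|X^\dagger\|$ and $1/\kappa$ are bounded. The proofs of Theorem \ref{thm:rate}, of Proposition \ref{prop:quad} for $\mu=\mu_n$ and of Theorem \ref{thm:main}(b) then apply with $X^\dagger$ in place of $X^*$. The convergences $N_\mu g\to0$ and $W_\mu g\to W_0g$ hold path by path. The second part of \eqref{eq:noise} and the central limit theorem are applied conditionally on $U$, which is independent of the $(t_i,\epsilon_i)$. Finally, $X^*-X^\dagger$ lies in the closure of $L(\ker G)$. At a generic point, $X^*$ and $X^\dagger$ thus give the same $\Pi g$, and hence the same $\psi$ and $J$. \qed

\end{document}
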